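# On how constrained one needs to be when receiving signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Kempe and Subramanian showed that in Bayesian persuasion with two states, a state-matching receiver facing an action-matching sender never loses from tighter feasible quotas on her actions, and that this can fail with three states. We ask how constrained she needs to be when there are $n$ states: which actions need quotas, and from what point on is further tightening safe? We assume a full-support prior, a receiver who strictly prefers the matching action, and a sender who breaks ties in her favor.

The answers come from a weighted partial order determined by the sender's utility alone. The fewest feasible quotas that induce full revelation number exactly $n$ minus the width of this order. Within an explicit distance of the prior, tightening is safe for all receivers if and only if the sender is a *ladder*. This condition can be checked in polynomial time, and it holds for strictly supermodular senders who always want the next higher action. At arbitrary distances, tightening is safe for all receivers if and only if the sender is *essentially binary*. Against any other action-matching sender, a feasible constraint can multiply a receiver's loss by an arbitrarily large factor.

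**Keywords:** Bayesian persuasion · Quotas · Comparative statics · Network flows

## 1 Introduction

A dean rates employees as poor, satisfactory or outstanding, based on reports from a department chair. Their annual meeting might go as follows.

> DEAN: Last year, you talked me into rating many satisfactory people as outstanding. This year, I have fixed the share of satisfactory ratings at what it ought to be.
>
> CHAIR: I wrote my reports with that in mind.
>
> DEAN: The share comes out right. But I get as many outstanding ratings as before!
>
> CHAIR: Yes. To fill the satisfactory slots, I had to say kind things about some poor performers.

The chair has no wish to promote poor performers. He does so because it lets him keep a promotion that he does want. As a result, the dean's quota doubles her mistakes. A single cap on outstanding ratings would have eliminated them.

Su, Kempe and Subramanian [17] proved that with two possible ratings, tightening a quota cannot backfire in this way. They also showed that it can with three. We take up a question that arises only beyond their binary setting: *how constrained does the receiver need to be?* We determine which actions she must constrain in order to learn everything. We also determine against which senders she eventually reaches a point where every further tightening is safe.

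### 1.1 The Model: An Overview

We use the model of [17], defined in Section 2. There are $n$ ordered states and $n$ corresponding actions. The sender commits to a signaling scheme. The receiver best-responds, subject to a publicly known floor and cap on the overall probability of each action. The constraint is *feasible*: it would allow her to match the state if she knew it.

The receiver is *state-matching*: in each state, she prefers actions closer to that state. The sender is *action-matching*: for each action, he prefers states closer to that action. Throughout, the prior has full support, the receiver strictly prefers the matching action to all others, and the sender breaks ties in her favor. Her *loss* is her shortfall relative to full information.

### 1.2 Our Results

Suppose that the sender moves some probability of state $i$ to a different action $m$, moves as much of state $m$ to a third action, and continues in this way until he reaches action $j$. Only the frequencies of actions $i$ and $j$ change. Write $i\prec j$ if some such sequence is strictly profitable for him. This is a partial order, which we call the *temptation order*.

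**Theorem 1 (Results, stated informally).** *Under the assumptions of Section 1.1, the following hold.*

1. *The receiver can obtain full revelation while leaving a set of actions unconstrained if and only if that set is an antichain of the temptation order.*
2. *Among constraints that keep the action frequencies close to the prior, tighter is weakly better for every receiver if and only if the sender is a ladder (Definition 2).*
3. *Among all feasible constraints, tighter is weakly better for every receiver if and only if the sender is essentially binary (Definition 3). For any other sender, the ratio of constrained to unconstrained loss is unbounded over receivers and constraints.*

Part 2 is our main result. For every $n$, it covers all strictly supermodular senders who prefer action $i+1$ to action $i$ in state $i$. When the receiver's loss is a metric, "close" means that the total variation distance is at most half of the smallest prior probability. The constant one half cannot be improved.

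Su et al. ask for a broad class of instances to which their theorem extends. Parts 2 and 3 settle this for classes defined by conditions on the sender. The proof of Part 3 also shows that a sufficient condition for three states, stated without proof in [17, Section 5.1], is incorrect as stated.

### 1.3 Related Work

The persuasion model is that of Kamenica and Gentzkow [13]. Babichenko, Talgam-Cohen and Zabarnyi [2] constrain the distribution of posteriors, and Curello and Sinander [6] study which changes in the sender's payoff make him more informative. The work closest to ours is [17], from which we take the model and the notion of a more constrained receiver.

It is well known that fixing the *entire* distribution of actions can align incentives. This idea appears in linked mechanisms [11], cheap talk [5] and delegation [8]. Its connection to cyclical monotonicity [16] is developed by Ball and Kattwinkel [3] and, for credible persuasion, by Lin and Liu [14]. Bergemann, Gan and Li [4] consider a sender whose utility is the receiver's plus a state-independent bias. They show that an exact quota elicits the best available information, and that such quotas are robustly optimal. Thus, the special case of Part 1 in which all frequencies are fixed is not new in substance. Our concern is with quotas that cover only some actions or leave slack.

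Our combinatorial tools also have precedents. The temptation order is analogous to the violation graph in Lipschitz testing, whose minimum vertex cover measures how many values of a function must be changed [12]. Comparative statics of network flows are studied by Granot and Veinott [10], and the lattice argument in Section 4 is of a standard kind [18]. Part 2 is similar in spirit to Milchtaich's characterization of the networks immune to Braess's paradox [15].

## 2 Problem Formulation

### 2.1 States, Actions, and Utilities

States and actions are both indexed by $\{1,\dots,n\}$, with $n\ge2$. The prior is $p$, and $p_{\min}=\min_i p_i>0$. Action $j$ in state $i$ yields utilities $U_S(i,j)$ and $U_R(i,j)$. We measure them against the matching action, through the sender's *gain* and the receiver's *loss*:
$$g(i,j)=U_S(i,j)-U_S(i,i),\qquad \ell(i,j)=U_R(i,i)-U_R(i,j).$$

Say that $j$ lies *between* $i$ and $k$ if $i\le j\le k$ or $i\ge j\ge k$. The receiver is *strictly state-matching* if $\ell(i,j)\le\ell(i,k)$ for all such triples and $\ell(i,j)>0$ for all $j\ne i$. The sender is *action-matching* if $U_S(j,i)\ge U_S(k,i)$ for all such triples. All receivers and senders below have these properties. The *0–1 loss* is $\ell(i,j)=1$ for all $j\ne i$.

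### 2.2 Constraints and Outcomes

A feasible constraint $C$ is given by *slacks* $s_j\in[0,p_j]$ and $d_j\in[0,1-p_j]$. A distribution $q$ over actions is *admissible* if
$$p_j-s_j\le q_j\le p_j+d_j\qquad\text{for all }j.$$
The left side is the *floor* of action $j$, and the right side is its *cap*. A floor of $0$ or a cap of $1$ is *trivial*, and $C_\emptyset$ denotes the constraint with only trivial bounds. We call $C$ *more binding* than $C'$ if each slack of $C$ is at most the corresponding slack of $C'$.

An *outcome* is a joint distribution $x=(x_{ij})$ of state and action whose state marginal is $p$. We write $q$ for its action marginal, and $g(x)$ and $\ell(x)$ for its expected gain and loss. By the construction in [17, Proposition 1], it suffices to consider schemes that recommend actions and are followed. Accordingly, $x$ is *implementable* if $q$ is admissible and no randomized response to the recommendations has both an admissible action distribution and a smaller loss.

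An *equilibrium* maximizes $g(x)$ over implementable outcomes and, subject to this, minimizes $\ell(x)$. This is the selection used in [17]. We denote the equilibrium loss by $L(C)$.

Equilibria exist, because full revelation is implementable and the implementable set is closed. To see closedness, note that a strictly profitable response to $x$ can also be used at nearby outcomes, after reassigning a vanishing amount of probability to restore its action distribution.

We will certify implementability with prices.

**Lemma 1.** *Let $x$ be an outcome with admissible $q$. Let $\lambda\ge0$ be such that $\lambda_j>0$ only if $q_j$ equals its cap. Then $x$ is implementable provided that*
$$\sum_i x_{ij}\big(\ell(i,j)+\lambda_j\big)\le\sum_i x_{ij}\big(\ell(i,k)+\lambda_k\big)\qquad\text{for all }j,k.\tag{1}$$

*Proof.* Consider a response with loss $\ell'$ and admissible action distribution $q'$. By (1), $\ell(x)+\lambda\cdot q\le\ell'+\lambda\cdot q'$. The caps give $\lambda\cdot q'\le\lambda\cdot q$, so $\ell(x)\le\ell'$. ∎

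We call $x$ *obedient* if (1) holds with $\lambda=0$.

### 2.3 The Temptation Order

View the pairs $(i,j)$ with $i\ne j$ as the arcs of a complete directed graph. Paths are simple, and their gains and losses are sums over their arcs. For an action-matching sender, $g(i,j)\le U_S(j,j)-U_S(i,i)$. Summing this inequality shows that
$$\text{every cycle has gain at most }0.\tag{2}$$

Let $G(i,k)$ be the largest gain of a path from $i$ to $k$, with $G(i,i)=0$. A path attaining it is a *best path*. By (2), no walk has larger gain. Hence $G(i,k)\ge G(i,m)+G(m,k)$, with equality if $m$ lies on a best path from $i$ to $k$. Also, subpaths of best paths are best paths.

**Definition 1 (Temptation Order).** *We write $i\prec k$, and call $(i,k)$ a tempting pair, if $G(i,k)>0$.*

The inequality above makes $\prec$ a strict partial order. Its *width* is the largest size of an antichain.

The off-diagonal entries of an outcome form a flow with net inflow $q_j-p_j$ at node $j$. More generally, a *flow* is any nonnegative vector on the arcs. We define $q_j$ as $p_j$ plus the net inflow at $j$, and call the flow admissible if $q$ is.

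By the flow decomposition theorem [1], every flow is a sum of positively weighted cycles and paths, in which the paths starting at $i$ have total weight $(p_i-q_i)^+$ and those ending at $j$ have total weight $(q_j-p_j)^+$. Deleting a cycle or path of this decomposition preserves admissibility. So does rerouting a path between the same ends.

### 2.4 Tight Constraints

The *radius* of $C$ is the largest total variation distance $\sum_j(q_j-p_j)^+$ over admissible $q$. Define
$$\kappa=\max_{i,\ j\ne k}\frac{\ell(i,j)-\ell(i,k)}{\ell(j,k)},\qquad \sigma^*=\frac{p_{\min}}{1+\kappa}.$$
We call $C$ *tight* if its radius is at most $\sigma^*$. Taking $i=k$ shows that $\kappa\ge1$. If $\ell$ is a metric, then $\kappa=1$ and $\sigma^*=p_{\min}/2$.

An admissible flow is *optimal* if it maximizes the gain and, subject to this, minimizes the loss. Both are linear programs. The first is bounded by (2) and flow decomposition, so optimal flows exist.

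**Lemma 2.**

*(a) A sum of paths of total weight at most $\sigma^*$ is the off-diagonal part of an obedient outcome.*

*(b) Every optimal flow is a sum of best paths between tempting pairs. If $C$ is tight, then its loss equals $L(C)$.*

*Proof.* (a) The inflow and the outflow of each node are at most $\sigma^*$. The diagonal entries therefore satisfy $x_{jj}\ge p_j-\sigma^*\ge\kappa\sigma^*$. For $k\ne j$, we obtain
$$\sum_{i\ne j}x_{ij}\big(\ell(i,j)-\ell(i,k)\big)\le\sigma^*\kappa\,\ell(j,k)\le x_{jj}\,\ell(j,k),$$
which is obedience.

(b) Decompose an optimal flow. Deleting a cycle or a path of nonpositive gain would lower the loss without lowering the gain. Rerouting a path that is not best would raise the gain. This proves the first claim.

The paths have total weight at most the radius. So if $C$ is tight, the flow is an implementable outcome by (a). Since every implementable outcome gives an admissible flow, this outcome is an equilibrium. ∎

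Optimal flows scale with the slacks, so one way of tightening works against every sender.

**Corollary 1.** *Multiplying all slacks of a tight constraint by $\alpha\in[0,1]$ multiplies the receiver's loss by $\alpha$.*

## 3 Which Actions Must Be Constrained

**Theorem 2.** *Fix a full-support prior, an action-matching sender and a strictly state-matching receiver. Let $w$ be the width of $\prec$.*

*(a) A feasible constraint has $L(C)=0$ if and only if there is no pair $i\prec j$ with $s_i>0$ and $d_j>0$.*

*(b) Zero loss is attainable with only trivial bounds on a set $A$ of actions if and only if $A$ is an antichain.*

*(c) The smallest number of nontrivial bounds that gives zero loss is $n-w$. So is the smallest number of actions carrying such a bound.*

*Proof.* (a) Suppose that there is no such pair. Then every path and cycle in the decomposition of an admissible flow has nonpositive gain. Hence full revelation is an equilibrium.

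If there is such a pair, send $\min\{s_i,d_j,\sigma^*\}$ along a best path from $i$ to $j$. This is implementable by Lemma 2(a) and has positive gain. The equilibrium therefore has off-diagonal mass, so its loss is positive.

(b), (c) An action with only trivial bounds has both slacks positive. By (a), zero loss requires these actions to form an antichain. Thus at least $n-w$ actions carry a nontrivial bound.

Conversely, extend a given antichain to a maximal one, $A$. Every other action lies above or below some element of $A$, and not both. Give each action $j$ above $A$ the cap $p_j$, give each action $i$ below $A$ the floor $p_i$, and impose nothing else. If $i\prec j$ with $s_i,d_j>0$, then $a\preceq i\prec j\preceq a'$ for some $a,a'\in A$, which is impossible. So these $n-|A|$ bounds give zero loss. A maximum antichain yields (c). ∎

The choice of actions to constrain depends on neither the prior nor the receiver's utility. It can be computed in polynomial time: $G$ is found by a shortest-path computation, and a maximum antichain by bipartite matching [7, 9].

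For example, let the chair's utilities for actions $1,2,3$ be $(0,-1,-1)$ in state 1, $(-1,0,2)$ in state 2, and $(-1,-1,2)$ in state 3. His only arc of positive gain is $(2,3)$. However, the path $1\to2\to3$ has gain $1$, so $1\prec3$. Fixing the frequency of action 2 is therefore not enough, whereas one cap on action 3 is.

## 4 Our Main Result

We now turn to arbitrary tightenings of a tight constraint. Call an arc $(i,j)$ *direct* if $g(i,j)=G(i,j)>0$. Such an arc is profitable for the sender, and no detour improves on it.

**Definition 2 (Ladder).** *The sender is a ladder if the following hold.*

- **(L1)** *Whenever $i\prec k$, some best path from $i$ to $k$ consists of direct arcs.*
- **(L2)** *No two direct arcs enter the same action.*
- **(L3)** *If $(m,j)$ and $(m,k)$ are distinct direct arcs with $g(m,j)\le g(m,k)$, then $j$ lies between $m$ and $k$, and no direct arc leaves $j$.*

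In words, the sender never needs an unprofitable step to enable a profitable one, and no two states compete for one action. If a state has several targets, then they lie on one side of it, farther ones are more attractive, and only the farthest leads onward. The conditions can be checked in polynomial time from $g$ and $G$. The chair violates (L1).

**Theorem 3 (Main Theorem).** *Fix a full-support prior and an action-matching sender.*

*(a) Suppose that the sender is a ladder. Then $L(C)\le L(C')$ for every strictly state-matching receiver, every tight feasible constraint $C'$, and every more binding feasible constraint $C$.*

*(b) Otherwise, there is a strictly state-matching receiver for whom this inequality fails at constraints of arbitrarily small radius.*

*Proof of (a).* We first show that the sender can confine himself to direct arcs. We then show that his possible flows have a greatest element, in coordinates in which both his gain and the receiver's loss are monotone.

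By (2) and (L2), the direct arcs form a forest of out-trees. By (L3), the arcs leaving a node have distinct gains, and only the child with the largest gain can have children. List the nodes of a tree as $u_0,\dots,u_r$, ordered by depth, with siblings ordered by increasing gain. Each level then consists of the children of the last node of the preceding level.

Let $\varphi(u)$ be the gain of the tree path from the root to $u$. It increases strictly along the list. By (L1), $i\prec k$ holds exactly when $i$ is a proper ancestor of $k$, and then $G(i,k)=\varphi(k)-\varphi(i)$.

*Step 1: among the best paths between a tempting pair, the tree path has the least loss.* Let $P$ be any best path from $i$ to $k$, where $i\prec k$. Every node $v$ of $P$ satisfies $G(i,v)+G(v,k)=G(i,k)>0$, so $i\prec v$ or $v\prec k$. In either case, $v$ belongs to the same tree and $G(i,v)=\varphi(v)-\varphi(i)$. Every arc $(a,b)$ of $P$ therefore has
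$$g(a,b)=G(a,b)=\varphi(b)-\varphi(a).$$
In particular, each arc of $P$ that moves forward in the list is direct.

Now let $(m,u_t)$ be an arc of the tree path from $i$ to $k$. At some point, $P$ passes from $\{u_0,\dots,u_{t-1}\}$ to $\{u_t,\dots,u_r\}$. The arc on which it does so is direct. Hence it has the form $(m,b)$, where $b$ is $u_t$ or a later sibling of $u_t$. By (L3), $u_t$ lies between $m$ and $b$, so $\ell(m,u_t)\le\ell(m,b)$. Different arcs of the tree path have different tails, so they are charged to different arcs of $P$. This proves Step 1.

By Lemma 2(b) and Step 1, some optimal flow uses only direct arcs. We can treat each tree separately.

*Step 2: a change of variables.* For $1\le t\le r$, let $y_t$ be the total flow into $u_t$ and its later siblings. Put $y_0=y_{r+1}=0$. The net inflow at $u_t$ is $y_t-y_{t+1}$. Thus the admissible flows on the tree correspond to the vectors $y\ge0$ satisfying
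$$-s_{u_t}\le y_t-y_{t+1}\le d_{u_t}\quad(0\le t\le r),\qquad y_t\ge y_{t+1}\ \text{ if $u_t,u_{t+1}$ are siblings}.\tag{3}$$
Writing $m_t$ for the parent of $u_t$, the gain and the loss are
$$\sum_{t=1}^r\big(\varphi(u_t)-\varphi(u_{t-1})\big)y_t\qquad\text{and}\qquad\sum_{t=1}^r\big(\ell(m_t,u_t)-\ell(m_t,u_{t-1})\big)y_t.$$
The coefficients of the gain are positive. Those of the loss are nonnegative, because $u_{t-1}$ is either $m_t$ itself or an earlier sibling of $u_t$.

*Step 3: monotonicity.* The conditions in (3) bound differences of coordinates, so their solution set is closed under coordinatewise maxima. It is also nonempty and compact, and hence has a greatest element. That element is the unique maximizer of the gain. Reducing the slacks shrinks the set, so it weakly lowers every coordinate of the greatest element, and with it the loss. Both $C$ and $C'$ are tight, so Lemma 2(b) gives $L(C)\le L(C')$. ∎

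**Corollary 2.** *Suppose that $U_S(i,j+1)-U_S(i,j)$ is strictly increasing in $i$ for every $j<n$, and that $g(i,i+1)>0$ for all $i<n$. Then the sender is a ladder.*

*Proof.* If $m$ lies strictly between $i$ and $k$, the first assumption gives $g(i,k)<g(i,m)+g(m,k)$. Hence best paths move in unit steps and in one direction. Upward unit steps have positive gain, so downward ones have negative gain by (2). The direct arcs are therefore exactly the arcs $(i,i+1)$, and (L1)–(L3) hold. ∎

Tight constraints can still leave much room for persuasion. Take such a sender, the uniform prior and the 0–1 loss. Let $s_1=d_n=\frac1{2n}$, with all other slacks zero. This constraint is tight, yet the receiver errs with probability $\frac{n-1}{2n}$.

### 4.1 Necessity of the Ladder Conditions

*Proof of Theorem 3(b).* Suppose that for each receiver, monotonicity holds at all sufficiently small radii. We derive (L1)–(L3). Let $\hat\ell(i,j)$ be the least loss of a best path from $i$ to $j$.

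We claim that for every receiver, and any two distinct tempting pairs $(i,j)$ and $(i',j')$ with $i=i'$ or $j=j'$,
$$G(i,j)\le G(i',j')\quad\Longrightarrow\quad\hat\ell(i,j)\le\hat\ell(i',j').\tag{4}$$
To see this, set $s_i=s_{i'}=d_j=d_{j'}=t$ for a small $t>0$, and set all other slacks to zero. Since the pairs share an end, the paths of an admissible flow have total weight at most $t$. Sending $t$ along a best path from $i'$ to $j'$ thus maximizes the gain. By Lemma 2, the equilibrium loss is at most $t\hat\ell(i',j')$. Now set to zero the one slack that belongs to $(i',j')$ alone. The loss becomes $t\hat\ell(i,j)$, and monotonicity gives (4).

We apply (4) to several receivers. In each case we list only the off-diagonal losses, and the receiver is strictly state-matching.

*(L1).* Use the 0–1 loss, so that $\hat\ell$ counts arcs. We induct on $\hat\ell(i,k)$ over tempting pairs. If $\hat\ell(i,k)=1$, then $(i,k)$ is direct. Otherwise, let $m$ be an interior node of a best path with the fewest arcs. Both $\hat\ell(i,m)$ and $\hat\ell(m,k)$ are smaller than $\hat\ell(i,k)$.

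If $G(m,k)\le0$, then $G(i,m)\ge G(i,k)>0$, contradicting (4). The case $G(i,m)\le0$ is symmetric. So $i\prec m\prec k$, and we concatenate the two paths given by induction. The result is a path, because direct arcs form no cycle.

*(L2).* Suppose that $(i,k)$ and $(j,k)$ are distinct direct arcs with $g(i,k)\le g(j,k)$. Let the losses be $2$ in state $i$ and $1$ in all other states. Then $\hat\ell(i,k)=2>1=\hat\ell(j,k)$, contradicting (4).

*(L3).* Let $(m,j)$ and $(m,k)$ be distinct direct arcs with $g(m,j)\le g(m,k)$. Let $\ell(m,a)=2$ if $a$ is not between $m$ and $k$, and let all other losses be $1$. If $j$ were not between $m$ and $k$, we would have $\hat\ell(m,j)\ge2>1=\hat\ell(m,k)$, contradicting (4). So $j$ is between $m$ and $k$. It follows that $g(m,j)<g(m,k)$, since equality would also put $k$ between $m$ and $j$.

Now suppose that some arc $(j,h)$ is direct. By (2) and (L2), $h\notin\{m,k\}$. By (L1) and (L2), $m\to j\to h$ is a best path, while the single arc $(m,h)$ is not. Under the 0–1 loss, $\hat\ell(m,h)=2>\hat\ell(m,k)$, so (4) forces $G(m,k)<G(m,h)$.

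Finally, let $\ell(m,a)=1$ for $a$ between $m$ and $j$, let all losses in state $j$ be $1$, and let all other losses be $3$. Then (4) gives $\hat\ell(m,k)\le\hat\ell(m,h)\le2$. The only path from $m$ to $k$ with loss at most $2$ is $m\to j\to k$, so this is a best path. Consequently,
$$g(j,k)=G(j,k)=g(m,k)-g(m,j)>0.$$
Thus $(j,k)$ is a second direct arc into $k$, contradicting (L2). ∎

### 4.2 Necessity of the Bound on the Radius

For metric losses, Theorem 3(a) applies up to radius $p_{\min}/2$. The following example shows that no larger constant works, even for the senders of Corollary 2. There are three equally likely states. With rows indexed by states and columns by actions, let
$$U_S=\begin{pmatrix}0&1&-1\\-1&1&3\\-3&0&3\end{pmatrix},\qquad \ell=\begin{pmatrix}0&2&2\\2&0&1\\2&1&0\end{pmatrix}.$$
For $d\in[\frac16,\frac13]$, let $C_d$ have trivial floors and caps $(\frac13,\frac13,\frac13+d)$. Its radius is $d$.

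Let $x$ be implementable. If $q_1<\frac13$, the receiver can occasionally replace action 2 by action 1, so $2x_{12}\le2x_{22}+x_{32}$. If $q_1=\frac13$, then $x_{12}\le x_{21}+x_{31}$. Either case gives the first inequality below, and the cap on action 3 gives the second:
$$x_{12}+x_{23}\le\tfrac13+x_{31}+x_{32},\qquad x_{23}\le d+x_{31}+x_{32}.$$
Adding them, we obtain
$$g(x)=x_{12}+2x_{23}-x_{13}-2x_{21}-6x_{31}-3x_{32}\le\tfrac13+d-x_{13}-2x_{21}-4x_{31}-x_{32}.$$

A gain of $\frac13+d$ thus requires $x_{23}=d$, $x_{12}=\frac13-d$, and no other off-diagonal mass. This outcome is admissible and obedient, so it is the equilibrium. Hence $L(C_d)=\frac23-d$. Lowering $d$ strictly hurts the receiver all the way down to $d=\frac16=p_{\min}/2$.

## 5 Failure of the Main Result with Loose Constraints

Without tightness, the receiver's incentives limit the sender, and her caps can themselves change these incentives. Very few senders remain safe.

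**Definition 3 (Essentially Binary Sender).** *The sender is essentially binary if every tempting pair is $(2,1)$ or $(n-1,n)$, and no two tempting pairs share an action.*

The second requirement matters only for $n=3$. For $n=2$, every action-matching sender is essentially binary. Part (a) below therefore includes the main theorem of [17] for strictly state-matching receivers.

**Theorem 4.** *Fix a full-support prior and an action-matching sender.*

*(a) If the sender is essentially binary, then for every strictly state-matching receiver and every feasible constraint,*
$$L(C)=\sum_{i\prec j}\min\big\{s_i\,\ell(i,j),\ d_j\,\ell(i,j),\ p_j\,\ell(j,i)\big\}.$$
*In particular, tightening never increases the loss.*

*(b) Otherwise, for every $M$ there are a strictly state-matching receiver and a feasible constraint $C$ with $L(C)>M\cdot L(C_\emptyset)$.*

*Proof of (a).* A path of positive gain with an interior node would produce two tempting pairs sharing an action. So the paths of positive gain are exactly the single arcs $(i,j)$ with $i\prec j$. For each of them, put
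$$t_{ij}=\min\{s_i,\ d_j,\ p_j\ell(j,i)/\ell(i,j)\}.$$

Decompose an implementable outcome $x$, and let $w_{ij}\le x_{ij}$ be the weight of the one-arc path $(i,j)$. We claim that $w_{ij}\le t_{ij}$. By symmetry, consider $(i,j)=(2,1)$. Admissibility gives $w_{21}\le\min\{s_2,d_1\}$. If $w_{21}>0$, then $q_2<p_2$ and $q_1>p_1$, so the receiver can occasionally replace action 1 by action 2. In every state other than 1, she weakly prefers action 2 to action 1. Implementability therefore gives $x_{21}\ell(2,1)\le p_1\ell(1,2)$, which proves the claim.

Thus $g(x)\le\sum_{i\prec j}t_{ij}g(i,j)$, and equality requires $x_{ij}\ge t_{ij}$ for all tempting pairs. The outcome whose only off-diagonal entries are the $t_{ij}$ attains this bound and is admissible. It is obedient because $t_{21}\ell(2,1)\le p_1\ell(1,2)\le p_1\ell(1,k)$ for all $k\ge2$, and symmetrically for $(n-1,n)$. Hence it is an equilibrium. ∎

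*Proof of (b).* We distinguish two cases.

**Case 1: some arc $(i,j)$ other than $(2,1)$ and $(n-1,n)$ has positive gain.**

Reversing the order of the states if necessary, assume that $i<j$. Then there is a state $z>i$ with $z\ne j$. The idea is that the sender mixes a little of state $z$ into recommendation $j$, which deters the receiver from playing $i$. An unconstrained receiver would protect herself by playing $z$, but a cap on $z$ prevents this.

Let $t=p_{\min}/4$. Choose $y\in(0,t]$ such that
$$\gamma=t\,g(i,j)+y\big(g(z,j)+g(j,z)\big)>0.$$
Put $K=t/y$, $\tau=\gamma/G(i,j)$ and $\varepsilon=\tau/(4n)$. Note that $K\ge1$ and $\varepsilon\le1$. Let $C$ have $s_i=d_j=t$ and all other slacks zero. For $H\ge4$, define the off-diagonal losses by
$$\ell(i,k)=1,\qquad \ell(z,k)=\begin{cases}H+K&\text{if }k\le i,\\ H&\text{if }k>i,\end{cases}$$
and give all other states arbitrary state-matching losses in $(0,\varepsilon]$. This receiver is strictly state-matching. Always playing $z$ loses at most $1$, so $L(C_\emptyset)\le1$.

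*The sender can secure the gain $\gamma$ under $C$.* Consider the outcome with $x_{ij}=t$, $x_{zj}=x_{jz}=y$, and no other off-diagonal mass. It is admissible, and action $z$ is at its cap. We verify (1) with $\lambda_z=H/2$ and all other prices zero.

- A recommendation other than $j$ or $z$ reveals the state, and following it costs nothing.
- Given recommendation $z$, state $z$ has probability at least $3/4$. Following costs at most $1+H/2$, including the price. Any other action costs at least $3H/4$.
- Given recommendation $j$, state $z$ has probability at most $1/4$. Following costs at most $1+H/4\le\lambda_z$, so action $z$ is no better. Switching to $i$ saves a total of $t$ in state $i$, but costs $Ky=t$ in state $z$ and also costs in state $j$. Any other action saves nothing in any state.

*Every equilibrium has a large loss.* Let $x$ be an equilibrium under $C$, and let $Y=\sum_{k\ne z}x_{zk}$. All paths in a decomposition of $x$ run from $i$ to $j$, and $g(x)\ge\gamma$. Therefore $p_i-q_i=q_j-p_j\ge\tau$. All other actions have $q_k=p_k$. For $k\ne i$, write $\mu_k(h)=x_{hk}/q_k$.

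Fix $k\notin\{i,z\}$. The receiver can move a small mass from recommendation $k$ to action $i$ and, if $k\ne j$, an equal mass from recommendation $j$ to action $k$. This response is admissible. Per unit of mass, it saves $\mu_k(i)$ in state $i$. It costs at most $K(\mu_k(z)+\mu_j(z))$ in state $z$, and at most $2\varepsilon$ in the remaining states. Since the response is not profitable and $q_k,q_j\ge p_{\min}$,
$$x_{ik}\le\mu_k(i)\le\frac{2KY}{p_{\min}}+2\varepsilon.$$
The same upper bound holds for $x_{iz}$, because $q_z=p_z$ implies $x_{iz}\le Y$. Summing over $k\ne i$ gives
$$\tau\le\sum_{k\ne i}x_{ik}\le\frac{2nKY}{p_{\min}}+\frac\tau2.$$
Hence $L(C)\ge HY\ge H\tau p_{\min}/(4nK)$. Neither $\tau$ nor $K$ depends on $H$, so this exceeds $M$ for large $H$.

**Case 2: every arc of positive gain is $(2,1)$ or $(n-1,n)$.**

Since the sender is not essentially binary, $n\ge3$. Let $F$ be the set of arcs of positive gain, except that if $n=3$ and there are two, we keep only one of largest gain. The arcs of $F$ are disjoint. Some tempting pair lies outside $F$, so some path of positive gain is not a single arc of $F$. Let $P$ be such a path with the fewest arcs, running from $i$ to $j$.

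By minimality, one of the following holds:

- $P$ is a single arc of positive gain outside $F$;
- $P$ contains every arc of $F$;
- $P$ consists of one arc of $F$ and one adjacent arc.

In each case, $(i,j)\notin F$, and $P$ contains no reversal of an arc of $F$. This follows from (2) in the first case, and from the simplicity of $P$ and the disjointness of $F$ in the other two.

For $0<\varepsilon\le p_{\min}$, let the loss be $\varepsilon$ on the arcs of $F$ and $1$ on all other arcs. This receiver is strictly state-matching. Without constraints, the sender can move the tail state of each arc of $F$ entirely to its head, and recommend the matching action otherwise. This outcome is obedient and gives him a favorite action in every state. Thus $L(C_\emptyset)\le\varepsilon$.

Now let $t=p_{\min}/2$, and let $C$ have $s_i=d_j=t$ and all other slacks zero. We check that sending $t$ along $P$ is obedient. A recommendation $k\ne i$ on $P$ contains mass at least $t$ of state $k$, and mass $t$ of its predecessor on $P$. A switch to $k'$ with $(k,k')\notin F$ costs at least $t$ and saves at most $t$. If instead $(k,k')\in F$, say $(k,k')=(2,1)$, then the predecessor is not state 1, so the switch saves nothing. All other recommendations reveal the state.

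The sender thus secures the gain $t\,g(P)$. An equilibrium must therefore contain paths from $i$ to $j$ of total weight at least $t\,g(P)/G(i,j)$. Each of them has an arc outside $F$, because $(i,j)\notin F$ and the arcs of $F$ are disjoint. Hence $L(C)\ge t\,g(P)/G(i,j)$. This bound does not depend on $\varepsilon$, and letting $\varepsilon\to0$ completes the proof. ∎

## 6 Discussion

### 6.1 Restricting the Receiver

Theorems 3 and 4 classify the senders against whom *every* receiver can safely tighten. They do not classify sender–receiver pairs, and that problem remains open.

One condition on pairs is proposed, without proof, in [17, Section 5.1]. It asserts monotonicity for $n=3$ whenever $U_S(i,1)\ge U_S(i,2)\ge U_S(i,3)$ for all $i$ and $\ell(2,1)\ge\ell(2,3)$. Take any such sender with $g(3,2)>0$, for instance $U_S(i,j)=-j$. Apply Case 1 in the reversed order, with $(i,j,z)=(3,2,1)$. The losses in state 2 may be any numbers in $(0,\varepsilon]$, so we can choose $\ell(2,1)>\ell(2,3)$. All hypotheses then hold, yet for large $H$ the constrained receiver is strictly worse off than the unconstrained one.

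### 6.2 Costly Bounds and Unknown Senders

Suppose that each nontrivial bound has a cost, and that the sender is only known to belong to a finite set of action-matching types. Form a bipartite graph on the floors and the caps, joining the floor of $i$ to the cap of $j$ whenever $i\prec j$ for some type. By Theorem 2(a), a constraint induces full revelation from all types exactly when its zero-slack bounds form a vertex cover of this graph. A cheapest such constraint can therefore be found by a minimum cut.

### 6.3 The Role of Partial Alignment

Our proofs use the action-matching assumption only through (2), which says that the matching rule is cyclically monotone for the sender [16]. Theorems 2–4 thus hold for every sender satisfying (2). If (2) fails, a small flow around a cycle of positive gain is obedient and changes no action frequency. No feasible constraint then induces full revelation. We do not know which constraints serve the receiver best in that case.
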